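# Freezing of Iterative Closest Point on Dense Noisy Scans

Claude

*Autonomous unpublished manuscript*

### A sharp threshold for the learning step of continuous ICP

**Abstract** Iterative Closest Point (ICP) is expected to benefit from denser scans. We prove that noise reverses this. Consider $n$ points of a smooth surface satisfying a non-sliding condition, registered to $n$ points of the same surface with Gaussian noise of fixed variance $\sigma^2$. From any fixed initial guess, point-to-point ICP stops at a distance of order $n^{-1/3}$ from that guess, so in the limit it returns its input. Continuous ICP, which uses one pair at a time with a learning step $n^{-a}$, has a transition at $a=1/3$. For $a>1/3$ it stays frozen for superpolynomially many steps. For $0<a<1/3$ it follows the gradient flow of an explicit smooth energy over any fixed time interval, using $o(n)$ pairings. For closed, smoothly sampled surfaces and small $\sigma$, this energy has a local minimum within $O(\sigma^2)$ of the true pose. The main step is to show that gradient flow in the limiting Gaussian landscape is almost surely trapped, however strongly the landscape is tilted.

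**Keywords** Iterative Closest Point · Image registration · Stochastic gradient descent · Gaussian fields · Pinning

## 1 Introduction

Registering two point clouds means finding the rigid body transformation that relates them when the correspondences are unknown. The usual tool is ICP [4], which alternates between pairing each point with its closest counterpart and solving a least squares problem in closed form. Its local convergence has been analyzed for smooth targets [16], as have its number of iterations [2] and the covariance of its output [5]. Its local minima have motivated global methods such as [18], but ICP is generally trusted to refine a good initial guess.

Hersch, Billard and Bergmann [10] replaced the closed-form solution by a gradient step on a single pair, and called the result continuous ICP. On noisy samples of polynomial surfaces it reached the true pose more often than standard ICP, with fewer pairings. The advantage grew with the noise and was present even for good initial guesses. A mini-batch version was later studied experimentally in [13]. The convergence argument of [10] assumes known correspondences and does not account for these observations.

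In this paper we determine what both algorithms do in the noise model of [10] as the number $n$ of points grows and the noise stays fixed. For surfaces satisfying the non-sliding condition (1), standard ICP moves by only about $n^{-1/3}$ in total, wherever it starts. Continuous ICP freezes in the same way if its learning step is polynomially smaller than $n^{-1/3}$. If the step is $n^{-a}$ with $0<a<1/3$, it descends a smooth limiting energy. To our knowledge, neither the freezing nor the threshold was known.

The closest mathematical work concerns gradient flows of rapidly oscillating energies. Periodic oscillations pin the flow only when the mean force is small enough [1,14]. For interfaces among random obstacles, pinning at every force was proved in [9] by constructing supersolutions. Our flow is six-dimensional and has no comparison principle. Its landscape also has long-range correlations, because two positions of a surface can intersect.

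Section 2 describes the model. Section 3 states the freezing theorem, and Section 4 treats learning steps above the threshold. The proofs are in the appendices.

## 2 Registration of a Noisy Surface

### 2.1 Parametrization

Let $\theta\mapsto T_\theta$, with $\theta$ in an open subset of $\mathbb R^6$, be a smooth chart of the group of rigid body transformations. One may take the Rodrigues vector and the translation, as in [10]. Different learning steps for these two amount to a linear change of chart. We write $J(\theta,x)=\partial_\theta T_\theta x$, a $3\times6$ matrix.

### 2.2 Data generation

Let $S\subset\mathbb R^3$ be a compact smooth surface, possibly with piecewise smooth boundary, with unit normal $\nu$. Let $\mu=\rho\,dA$ be a probability measure on $S$ with continuous positive density. We assume throughout that, for some $C,\alpha>0$,

$$\mu\{x:|\nu(x)\cdot(\omega\times x+t)|\le s\}\le Cs^\alpha\quad\text{for all unit }(\omega,t)\in\mathbb R^6\text{ and }s>0.\tag{1}$$

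This holds if $S$ is connected and real-analytic up to its boundary, and no nonzero infinitesimal rigid motion is everywhere tangent to it. Indeed, by compactness the functions in (1) then vanish to uniformly bounded order, and the van der Corput sublevel estimate applies.

Ellipsoids with three distinct axes are examples. For the graph of a polynomial $P(x,y)$ over a square, the condition is the linear independence of $1,P_x,P_y,x+PP_x,y+PP_y,xP_y-yP_x$. It holds for $x^2+2y^2$, and hence for almost every polynomial of degree four, the class used in [10].

The source points $x_1,\dots,x_n$ are independent with law $\mu$. The target points are

$$y_i=T^*x_i'+\sigma\epsilon_i,$$

where $\sigma>0$ is fixed and the $\epsilon_i$ are independent standard Gaussian vectors. Either $x_i'=x_i$ (*paired scans*, as in [10]), or the $x_i'$ form a second sample from $\mu$ (*independent scans*). We denote the density of $y_i$ by $p$. The spacing of the target points is of order

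$$h=n^{-1/3}.$$

### 2.3 Estimation

Let $y(z)$ be the target point closest to $z$, with ties broken lexicographically. Put

$$r(z)=z-y(z),\qquad d(z)=|r(z)|,\qquad \Xi(\theta,x)=J(\theta,x)^Tr(T_\theta x).$$

*Standard ICP* iterates

$$T_{\theta_{k+1}}=\arg\min_T\sum_{i\in I_k}|Tx_i-y(T_{\theta_k}x_i)|^2.\tag{2}$$

Here $I_k$ contains all indices, or is a fresh uniformly random subset of size $m$, as in the experiments of [10]. *Continuous ICP* with constant learning step $\eta$ draws independent uniform indices $i_k$ and iterates

$$\theta_{k+1}=\theta_k-\eta\,\Xi(\theta_k,x_{i_k}).\tag{3}$$

The initial guess $\theta_0$ is arbitrary but does not depend on $n$.

## 3 Freezing

### 3.1 Description

The energy $F(\theta)=\frac12\int d(T_\theta x)^2d\mu$ is close to $h^2G(\theta)$, where

$$G(\theta)=c_0\int p(T_\theta x)^{-2/3}\,d\mu(x),\qquad c_0=\int_0^\infty se^{-4\pi s^3/3}\,ds.\tag{4}$$

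This approximation is familiar from random quantization [7]. The remainder has size $h^3$ but varies over distances of order $h$. Its gradient is therefore of the same order as that of $h^2G$.

To describe the remainder, let $D(z)$ be half the squared distance from $z$ to a unit-rate Poisson process in $\mathbb R^3$, and set

$$K(w)=\operatorname{Cov}(D(0),D(w)),\qquad \kappa(s)=\int_{\mathbb R^2}K(w_1,w_2,s)\,dw_1dw_2 .$$

Let $R_0$ be the rotation part of $T_{\theta_0}$. Let $\Gamma$ be the image of the measure $\rho(x)^2p(T_{\theta_0}x)^{-2}dA$ under the map

$$x\mapsto p(T_{\theta_0}x)^{1/3}J(\theta_0,x)^TR_0\nu(x)\in\mathbb R^6 .$$

By (1),

$$\Gamma\{\xi:|\xi\cdot v|\le s\}\le Cs^\alpha\quad\text{for all unit }v\text{ and }s>0.\tag{5}$$

Let $W$ be the centered stationary Gaussian field on $\mathbb R^6$ with

$$\operatorname{Cov}(W(0),W(u))=\int\kappa(\xi\cdot u)\,d\Gamma(\xi).\tag{6}$$

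In the coordinate $u=(\theta-\theta_0)/h$, the algorithms will be shown to follow

$$\dot u=-\Lambda\nabla H(u),\qquad u(0)=0,\qquad H(u)=W(u)+g\cdot u,\tag{7}$$

with $g=\nabla G(\theta_0)$. For (3), $\Lambda$ is the identity. For (2), it is the inverse of $\mathcal I=\int J^TJ(\theta_0,x)\,d\mu$.

### 3.2 Results

**Theorem 1** *Assume (1), and fix $\sigma>0$, $\theta_0$ and $a>1/3$. Consider one of the following:*

- *(a) standard ICP using all points;*
- *(b) standard ICP with subsamples of size $m$, where $n^a\le m\le n$;*
- *(c) continuous ICP with $\eta=n^{-a}$.*

*Put $k_n=\infty$ in case (a), and $k_n=\lfloor\exp(n^\varepsilon)\rfloor$ otherwise, where $\varepsilon=\min(a-1/3,1)/100$. For paired or independent scans,*

$$\lim_{B\to\infty}\limsup_{n\to\infty}\ \mathbb P\Big(\sup_{k\le k_n}|\theta_k-\theta_0|>Bn^{-1/3}\Big)=0 .$$

*For independent scans, $n^{1/3}(\theta_{k_n}-\theta_0)$ converges in law to the limit point $u_\infty$ of (7), which is almost surely nonzero. In case (a), $\theta_\infty$ denotes the pose at which ICP stops.*

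The existence of $u_\infty$ is the main difficulty.

**Theorem 2** *Let $\Gamma$ be any nonzero finite measure on $\mathbb R^6$ with compact support that satisfies (5), and let $W$ have covariance (6). For every $g\in\mathbb R^6$ and every positive definite $\Lambda$, the solution of (7) converges almost surely to a nondegenerate local minimum of $H$.*

Theorem 2 is proved in Appendix B, and Theorem 1 in Appendix C.

### 3.3 Discussion

By Theorem 1, standard ICP is inconsistent from every fixed initial guess other than the true pose. It fails to meet any tolerance smaller than its initial error, with probability tending to one. Resampling a fixed fraction of the points at each iteration does not help within polynomial time.

An abundance of local minima would not by itself prove this, since a trajectory in six dimensions might pass between them. We show that an escaping trajectory must infinitely often push a fixed patch of the surface into unexplored space. Each time, a trap can be placed there at bounded probabilistic cost, without altering the earlier trajectory.

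## 4 Continuous ICP above the Threshold

### 4.1 Description

A step of (3) has size about $\eta h$. Heuristically, its randomness acts as a temperature $\eta h^2$, while the traps have depth about $h^3$. They should thus become irrelevant when $\eta\gg h$.

### 4.2 Results

**Theorem 3** *Assume (1), fix $\sigma>0$, and let $\eta=n^{-a}$ with $0<a<1/3$. Suppose that the solution of $\dot\theta=-\nabla G(\theta)$, $\theta(0)=\theta_0$, stays in the chart on $[0,\tau_0]$. For paired or independent scans, continuous ICP satisfies*

$$\max_{k\le\tau_0n^{2/3+a}}\big|\theta_k-\theta(kn^{-2/3-a})\big|\to0\quad\text{in probability.}$$

The next statement relates $G$ to the true pose $T^*=T_{\theta^*}$.

**Proposition 1** *Assume (1), that $S$ has no boundary, and that $\rho$ is smooth. Fix $B>0$. For small $\sigma$, $G$ has a nondegenerate local minimum $\theta_\sigma=\theta^*+O(\sigma^2)$ that attracts the ball $|\theta-\theta^*|\le B\sigma$ under its gradient flow. If $\mu$ is invariant under the half-turns about the three coordinate axes, then $\theta_\sigma=\theta^*$.*

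Both are proved in Appendix D.

### 4.3 Discussion

Take a uniformly sampled ellipsoid with three distinct axes, a small fixed $\sigma$, and an initial error of a few $\sigma$. As $n\to\infty$, standard ICP keeps this entire error. Continuous ICP with $0<a<1/3$ reduces it below any fixed tolerance in $O(n^{2/3+a})$ pairings, with probability tending to one. This is fewer pairings than one full iteration of standard ICP uses.

## 5 Conclusion

On dense samples of a non-sliding surface with fixed noise, standard ICP returns its initial guess in the limit. Continuous ICP avoids this through the randomness of its updates, and the critical exponent of its learning step is $1/3$. This gives a rigorous mechanism for an advantage of the kind observed in [10].

The results are asymptotic. They give no numerical prediction at the sample size of [10], and the required $n$ may be very large when $\sigma$ is small or the initial surface lies in the tail of the noise. The critical case $\eta\asymp n^{-1/3}$ and point-to-plane ICP are not covered.

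## A Estimates on the Data

Constants $C,c>0$ do not depend on $n$ and may change from line to line. Poses range over a fixed compact subset $\mathcal K$ of the chart.

### A.1 Reductions

The algorithms use the target only as an unordered set. Put $L(x,y)=\phi_\sigma(y-T^*x)/p(y)$, where $\phi_\sigma$ is the density of the noise. We use the following result of Bai and Hsing [3], in the form of [11, Corollary 1]. Suppose that $L\in L^2(\mu\otimes p)$ and that the operator with kernel $L$ has second singular value less than one. Then the likelihood ratio of shuffled paired scans with respect to independent scans has bounded second moment.

Here $L\le e^{C(1+|y|)}$, which gives the first condition. The operator is thus compact. Since $L>0$, equality in Jensen's inequality shows that only constants attain the singular value one. By Cauchy–Schwarz,

$$\mathbb P_{\rm paired}(E)\le C\,\mathbb P_{\rm indep}(E)^{1/2}$$

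for every event $E$ concerning the iterates. It therefore suffices to treat independent scans.

In the proofs of Lemmas 1–3 we replace the target by a Poisson process of intensity $np$. We add one fixed remote point, so that $d$ is bounded. This point matters only with probability $O(e^{-cn})$. An event of Poisson probability $O(1/n)$ has probability $O(n^{-1/2})$ conditionally on there being $n$ points.

For $z$ in a bounded region, $\mathbb P(d(z)>sh)\le e^{-cs^3}$. The closest point has density $np(y)\exp(-n\int_{B(z,|y-z|)}p)$, up to the exceptional event above. Expanding $p$ at $z$ gives, with errors $O(h^3)$,

$$\mathbb E\tfrac12d^2=c_0h^2p^{-2/3},\qquad \mathbb Er=c_0h^2\nabla p^{-2/3},\qquad \mathbb Err^T=\tfrac23c_0h^2p^{-2/3}I.\tag{8}$$

By (1), $S$ meets every plane in a set of zero area. Ties are thus $\mu$-negligible at every pose, so $F$ is $C^1$ and $\nabla F=\int\Xi\,d\mu$.

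### A.2 Uniform bounds

Call a random field $U$ on $S$ *local at $\theta$* if it has two properties:

- $|U(x)|\le C(1+d(T_\theta x)/h)^2$;
- for $j\ge1$, on the event $d(T_\theta x)\le jh$, the value $U(x)$ is determined by the target points in $B(T_\theta x,Cjh)$.

**Lemma 1** *For the Poisson target, let $U$ be local with $\sup_x\mathbb E|U(x)|\le C\delta$, where $h^2\le\delta\le1$. Then, for $q\ge6$,*

$$\Big\|\int(U-\mathbb EU)\,d\mu\Big\|_q\le C_qh\delta^{1/3}.$$

*Proof* Put $U_j=U\,\mathbf 1\{j-1\le d(T_\theta x)/h<j\}$. Then

$$\mathbb E|U_j|^2\le Cj^4\min(\delta,e^{-c(j-1)^3})\le C\delta^{2/3}e^{-j},\qquad \mathbb E|U_j|^q\le C_qe^{-j}.$$

A cubic grid of side $h$ cuts $S$ into $O(h^{-2})$ cells of mass $O(h^2)$. The integrals of $U_j$ over the cells split into $O(j^3)$ families of independent variables. For independent centered variables, Rosenthal's inequality [17] states that

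$$\Big\|\sum Y_i\Big\|_q\le C_q\Big[\Big(\sum\|Y_i\|_2^2\Big)^{1/2}+\Big(\sum\|Y_i\|_q^q\Big)^{1/q}\Big].$$

So $U_j$ contributes at most $C_qj^3e^{-j/q}(h\delta^{1/3}+h^{2-2/q})$. Sum over $j$ and use $h^{2-2/q}\le h\delta^{1/3}$. □

Define

$$b_n=\frac1n\sum_i\Xi(\theta,x_i),\qquad A_n=\frac1n\sum_i\Xi\,\Xi^T(\theta,x_i),\qquad A=\frac{2c_0}3\int p(T_\theta x)^{-2/3}J^TJ\,d\mu .$$

The matrix $A(\theta)$ is smooth and positive definite.

**Lemma 2** *For every $\varepsilon>0$, with probability tending to one, the following hold for all $\theta,\theta'\in\mathcal K$:*

$$\sup_{x\in S}d(T_\theta x)\le n^\varepsilon h,\qquad |F-h^2G|+|A_n-h^2A|\le n^\varepsilon h^3,$$

$$|\nabla F|\le n^\varepsilon h^2,\qquad |b_n-\nabla F|\le n^\varepsilon h^{5/2},$$

$$|\nabla F(\theta)-\nabla F(\theta')|\le n^\varepsilon h^2\big(h^2+|\theta-\theta'|/h\big)^{1/3}.$$

*Proof* For $h^2\le\delta\le1$, consider the local field

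$$U_\delta(x)=h^{-1}\sup_{|\theta'-\theta|\le C\delta h}|\Xi(\theta',x)-\Xi(\theta,x)|.$$

Write $d=d(T_\theta x)$. The closest point can change within this supremum only if a second target point lies at a distance in $[d,d+C\delta h]$. Given $d$, this has probability at most $C(1+d/h)^2\delta$. In that case $U_\delta\le C(1+d/h)$, and otherwise $U_\delta\le C\delta$. Hence $\mathbb EU_\delta\le C\delta$.

Take a grid of poses of mesh $h^3$. It has polynomially many points. Apply Lemma 1 to $d^2/h^2$, $\Xi/h$ and $\Xi\Xi^T/h^2$ at grid points, and to differences of $\Xi/h$ between grid points at distance at most $h$. Use Markov's inequality with large $q$, the means (8), and the tail bound on $d$. Conditionally on the target, Hoeffding's inequality compares sample averages with $\mu$-integrals at the scale $n^{-1/2}=h^{3/2}$.

This proves the bounds on the grid, for arbitrarily small $\varepsilon$, with failure probability $O(1/n)$. For pairs at distance greater than $h$, the last bound follows from the bound on $\nabla F$.

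In the same way, at each grid point the $\mu$-integral of $U_{h^2}$ is at most $n^\varepsilon h^{5/3}$, and its sample average is at most $n^\varepsilon h^{3/2}$. Leaving the grid therefore changes $F$, $\nabla F$, $b_n$ and $A_n$ by at most $Cn^{2\varepsilon}$ times $h^4$, $h^{8/3}$, $h^{5/2}$ and $h^{7/2}$ respectively. As $\varepsilon$ was arbitrary, the lemma follows. □

### A.3 The local limit

**Lemma 3** *The fields $u\mapsto h^{-2}\nabla F(\theta_0+hu)$ converge in law to $\nabla H$, for the topology of uniform convergence on compact sets.*

*Proof* By Lemma 2, only the target points within $2n^\varepsilon h$ of $T_{\theta_0}S$ matter. This region has $p$-mass $o(1)$. The fixed-size and Poisson samples restricted to it are thus at total variation distance $o(1)$, and we may use the Poisson target.

Put $W_n(u)=h^{-3}(F-\mathbb EF)(\theta_0+hu)$. By (8), it suffices to prove that $W_n$ converges to $W$ in law in $C^1_{\rm loc}$.

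Lemma 1 bounds $\|\nabla W_n(u)\|_q$ and gives

$$\|\nabla W_n(u)-\nabla W_n(u')\|_q\le C_q|u-u'|^{1/3}\qquad(h^2\le|u-u'|\le1).$$

For $q>18$, the multilinear interpolations of $\nabla W_n$ on a grid of mesh $h^2$ are tight by Kolmogorov's criterion. The interpolation error tends to zero by Lemma 2 and (8). It remains to identify the finite-dimensional limits of $W_n$.

A linear combination of values of $W_n$ has the form $h^{-1}\int(U-\mathbb EU)d\mu$ with $U$ local at $\theta_0$. In the decomposition of Lemma 1, the terms $j>j_0$ are uniformly small in $L^2$ for large $j_0$. The others form a sum of $O(h^{-2})$ variables of size $O(h)$, with a dependency graph of bounded degree. Its cumulants of order $l\ge3$ are $O(h^{l-2})$. All limits are therefore Gaussian.

To compute the covariance, write $\frac12d(z)^2=\int_0^\infty s\,\mathbf 1\{d(z)>s\}ds$. The Poisson void probabilities show that the covariance of $d^2/(2h^2)$ at $z$ and $z+hw$ is at most $Ce^{-|w|}$ in absolute value. They also show that it tends to $p(z)^{-4/3}K(p(z)^{1/3}w)$.

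In the double integral over $S$ that gives $\operatorname{Cov}(W_n(u),W_n(u'))$, substitute $x'=x+hw+O(h^2|w|^2)$ with $w$ tangent to $S$. By dominated convergence, the limit is

$$\int_S\rho^2p^{-2}\,\kappa\big(p^{1/3}R_0\nu\cdot J(u'-u)\big)\,dA,$$

where $p$ is evaluated at $T_{\theta_0}x$. This is (6). □

### A.4 The function $\kappa$

**Lemma 4** *The function $\kappa$ is even and decays exponentially. Its Fourier transform satisfies*

$$\hat\kappa(\lambda)\ge c(1+|\lambda|)^{-16},\qquad \int|\lambda|^{9/2}\hat\kappa(\lambda)\,d\lambda<\infty.$$

*Proof* With $v=4\pi/3$, the void probabilities give

$$K(w)=\iint ss'e^{-v(s^3+s'^3)}\big(e^{|B(0,s)\cap B(w,s')|}-1\big)\,ds\,ds'.$$

Only $s+s'\ge|w|$ contributes, which gives the decay. Since $K$ is radial, $\hat K(\mathbf k)=\hat\kappa(|\mathbf k|)$. Expanding the exponential, with $\psi(t)=\int_t^\infty se^{-vs^3}ds$, we get

$$K(w)=\sum_{j\ge1}\frac1{j!}\int_{(\mathbb R^3)^j}\psi(\max_i|y_i|)\,\psi(\max_i|y_i-w|)\,dy .$$

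Fixing the differences $y_i-y_1$ exhibits each term as a mixture of autocorrelations. Each term thus has a nonnegative Fourier transform.

The transform of the first term is the square of $4\pi\lambda^{-1}\int_0^\infty t\psi(t)\sin(\lambda t)\,dt$. We have $t\psi(t)=\psi(0)t-t^3/2+vt^6/5+O(t^9)$. Repeated integration by parts shows that the integral is asymptotic to $-144v\lambda^{-7}$. This gives the lower bound for large $|\lambda|$.

The transform of the second term is a positive multiple of $\int|\hat g_y|^2dy$, where $g_y(z)=\psi(\max(|z-y|,|z+y|))$. For large $|y|$ we have $g_y(z)\le C\psi(|y|)e^{-|y||z|^2}$ everywhere, and $g_y(z)\ge c\psi(|y|)$ for $|z|\le|y|^{-2}$. So $g_y/\int g_y$ tends to a Dirac mass, and at any fixed frequency $\hat g_y\ne0$ for large $|y|$. The continuous function $\hat\kappa$ is therefore positive everywhere, which completes the lower bound.

Finally, the argument on second closest points in Lemma 2 gives $\mathbb E|\nabla D(w)-\nabla D(0)|^2\le C|w|$ for $|w|\le1$. Equivalently,

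$$\int|\mathbf k|^2(1-\cos\mathbf k\cdot w)\,\hat K(\mathbf k)\,d\mathbf k\le C|w|.$$

Integrating against $|w|^{-7/2}$ over the unit ball yields $\int|\mathbf k|^{5/2}\hat K\,d\mathbf k<\infty$. In polar coordinates, this is the last claim. □

## B Proof of Theorem 2

The multiscale decoupling in B.3 follows the approach of Muirhead [15]. The record times in B.4 are related to the cone times used for random walks in random environments [8]. The combination of local modification and counting in B.5 is in the spirit of [6].

### B.1 Auxiliary fields

A linear change of variables reduces to $\Lambda=I$. Since $\kappa$ is even, we may assume that $\Gamma$ is symmetric. By (5), its support contains a basis of $\mathbb R^6$. Let $\ell_1,\dots,\ell_{12}$ be these vectors and their negatives.

Fix a smooth function $\varphi$ that vanishes outside $(0,1)$, is negative on $(0,1)$, and is nonincreasing on $(-\infty,1/2]$. Let $P_1,\dots,P_{12}\subset\mathbb R^6$ be Borel sets. They will be chosen in B.5, and *no constant in B.1–B.4 depends on them*.

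Define $q_0,q_1\in L^2(\mathbb R)$ by $\hat q_0=\hat\kappa^{1/2}$ and $\hat q_1=\hat\varphi\,\hat\kappa^{-1/2}$. With $\mathcal B$ a white noise of intensity $\Gamma\otimes ds$, realize $W$ and define $\zeta_j$ by

$$W(u)=\int q_0(\xi\cdot u-s)\,\mathcal B(d\xi,ds),\qquad \zeta_j(z)=\int\mathbf 1_{P_j}(\xi)\,q_1(s-\xi\cdot z)\,\mathcal B(d\xi,ds).$$

Since $q_0*q_1=\varphi$,

$$\operatorname{Cov}(W(u),\zeta_j(z))=\Phi_j(u-z),\qquad \Phi_j(u)=\int_{P_j}\varphi(\xi\cdot u)\,d\Gamma(\xi).\tag{9}$$

By Lemma 4, $\kappa$ is bounded in $C^{4,1/2}$, so $W$ has $C^2$ sample paths. By interpolation, the derivatives of $\kappa$ up to order four decay exponentially. The autocorrelation of $q_1$ is smooth and $O(1/|s|)$, because its transform $|\hat\varphi|^2/\hat\kappa$ and the derivative of that transform decay rapidly.

Consider the stationary Gaussian field $X=(\nabla W,\nabla^2W,\zeta_1,\dots,\zeta_{12})$. Its covariances at distance $u$ are at most $C\int(1+|\xi\cdot u|)^{-1}d\Gamma$, and they are uniformly Hölder. By (5) and the Dudley and Borell inequalities, for some $\alpha'\in(0,1]$,

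$$|\operatorname{Cov}(X_i(0),X_{i'}(u))|\le C|u|^{-\alpha'},\qquad \mathbb P\Big(\sup_{[0,1]^6}|X|>t\Big)\le Ce^{-ct^2}.\tag{10}$$

Almost surely $|W(u)|+|\nabla W(u)|=O(\sqrt{\log|u|})$ at infinity, so (7) has a unique global solution.

### B.2 Points with small gradient

Write $Z(s)=\{u:|\nabla H(u)|\le s\}$. The *content* of a set is the infimum of $\sum\operatorname{diam}U_i$ over its countable covers $(U_i)$.

**Lemma 5** *For each integer $N$ there is $D_N$ such that, for $R\ge2$, the content of $Z(R^{-20})\cap B(0,2R)$ exceeds $D_N$ with probability at most $C_NR^{-N}$.*

*Proof* Divide the $O(R^6)$ unit lattice cubes that meet the ball into small cubes of side $1/\lceil R^{21}\rceil$. Mark a small cube if $|\nabla H|\le3R^{-20}$ at its center. Except with probability $CR^6e^{-cR^2}$, we have $|\nabla^2H|\le R$ on all these cubes. Every small cube meeting $Z(R^{-20})$ is then marked.

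Call a unit cube *thick* if it has at least $R^{13}$ marked cubes. The marked cubes outside thick cubes have total diameter at most $CR^{6+13-21}\le C$.

By (5), $\nabla W(0)$ is nondegenerate. By (10), the gradients at $N$ points therefore have a uniformly bounded joint density when the mutual distances exceed some constant $D_N'$. For $N$ unit cubes so separated, the expected product of the numbers of marked cubes is at most $C_N(R^{126}R^{-120})^N$. They are all thick with probability at most $C_NR^{-7N}$.

A union bound excludes every such $N$-tuple, except with probability $C_NR^{-N}$. The thick cubes are then covered by fewer than $N$ balls of bounded radius. □

### B.3 Regular points

Put $\gamma=\alpha'/100$, $\beta=\gamma/100$, $N=\lceil8/\beta\rceil$ and $D=D_N$. For a large constant $L_0$, define

$$L_{k+1}=\lceil L_k^\gamma\rceil L_k,\qquad R_1=L_0^\beta,\qquad R_2=R_1^{30},\qquad c_i=R_i^{-20}\quad(i=1,2).$$

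A *$k$-box* is a cube $L_k(z+[0,1]^6)$ with $z\in\mathbb Z^6$.

For a $0$-box $Q$, consider the continuous configurations of $X$ on the $L_0$-neighborhood of $Q$ with the following two properties. First, $|X|\le L_0^\beta$. Second, $Z(c_i)\cap B(v,R_i)$ has content at most $D$ for all $v\in Q$ and $i=1,2$, where $Z$ is computed from the first six components of $X$. Let $\Theta(Q)$ be the uniform distance from $X$ to this set of configurations.

For a $(k+1)$-box $Q$, put

$$\Theta(Q)=\max\Big\{\sup_Q|X|-L_{k+1}^\beta,\ \max_{Q',Q''}\min\big(\Theta(Q'),\Theta(Q'')\big)\Big\},$$

where $Q',Q''\subset Q$ range over $k$-boxes at distance at least $3L_k$. Each $\Theta(Q)$ is a $1$-Lipschitz function, for the uniform norm, of $X$ on the $L_0$-neighborhood of $Q$. Call $Q$ *bad* if $\Theta(Q)>c_2/4$, and *good* otherwise. By construction:

- (G1) On a good $k$-box, $|X|\le2L_k^\beta$.
- (G2) The union of the bad $k$-boxes in a good $(k+1)$-box has diameter at most $8L_k$.
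- (G3) For $v$ in a good $0$-box, $Z(c_i/2)\cap B(v,R_i)$ has content at most $D$.

**Lemma 6** *For large $L_0$, a $k$-box is bad with probability at most $L_k^{-20\gamma}$.*

*Proof* For a Gaussian vector $Y$ and a copy $Y^t$ having correlation $t$ with it, the Gaussian covariance identity reads

$$\operatorname{Cov}(f(Y),\tilde f(Y))=\int_0^1\sum_{i,j}\operatorname{Cov}(Y_i,Y_j)\,\mathbb E[\partial_if(Y)\,\partial_j\tilde f(Y^t)]\,dt .$$

If $f$ and $\tilde f$ are $1$-Lipschitz for the maximum norm, their gradients have $\ell^1$ norm at most one. Their covariance is then at most the largest absolute covariance between a coordinate used by $f$ and one used by $\tilde f$. Interpolation on fine grids extends this to continuous fields.

Set $t_k=(1-2^{-k})c_2/4$, and $p_k=\mathbb P(\Theta(Q)>t_k)$ for a $k$-box $Q$. Lemma 5 and (10) give $p_0\le L_0^{-1}$. Apply the covariance bound to $\Theta(Q')$ and $\Theta(Q'')$, composed with a ramp that rises from $0$ at $t_k$ to $1$ at $t_{k+1}$. A union bound over pairs gives

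$$p_{k+1}\le CL_k^{12\gamma}\big(p_k^2+4^kc_2^{-2}L_k^{-100\gamma}\big)+CL_{k+1}^6e^{-cL_{k+1}^{2\beta}}.$$

Here $c_2^{-2}=L_0^{12\gamma}$, and $4^k\le L_k^\gamma$ for large $L_0$. If $p_k\le L_k^{-20\gamma}$, then $p_{k+1}\le CL_k^{-28\gamma}\le L_{k+1}^{-20\gamma}$. □

Call $v$ *$k$-clear* if, for every $j\ge k$, the closed ball $B(v,L_j)$ meets no bad $j$-box. Call it *regular* if it is $0$-clear and $|\nabla H(v)|>c_2/2$. The *cost* of a path is $\int|\nabla H|\,ds$. Along a trajectory of (7), the cost equals the decrease of $H$.

**Lemma 7** *For large $L_0$, every path from $v$ to $\partial B(v,s)$ costs at least $c_1s/C_1$, with $C_1$ an absolute constant, in each of two cases:*

- *$v$ is $k$-clear and $s=L_k$;*
- *$v$ is $0$-clear and $s\ge R_1$.*

*Moreover, there is a deterministic $c_3=c_3(L_0)>0$ with the following property. If $v$ is regular, then $|\nabla H(v)|\ge c_3$, and every path from $v$ to any $u$ costs at least $c_3|u-v|$.*

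*Proof* Suppose that $B(v,L_0)$ meets no bad $0$-box, and let $v'\in B(v,L_0)$. By (G3), the distance from $v'$ maps $Z(c_1/2)\cap B(v',R_1)$ to a set of measure at most $D\le R_1/2$. A path from $v'$ to $\partial B(v',R_1)$ therefore has length at least $R_1/2$ outside $Z(c_1/2)$, and costs at least $c_1R_1/4$. Cutting a path into such pieces gives cost at least $c_1s/8$ for $R_1\le s\le L_0$. Put $e_0=c_1L_0/8$.

Suppose that crossing from the center to the boundary of an $L_k$-ball costs at least $e_k$ whenever the ball meets no bad $k$-box. Let $B(v,L_{k+1})$ meet no bad $(k+1)$-box, and let $s\le L_{k+1}$. Let $v_i$ be the first point of the path at distance $iL_k$ from $v$, for $0\le i<\lfloor s/L_k\rfloor$.

By (G2), all but an absolute number $C_0$ of the balls $B(v_i,L_k)$ meet no bad $k$-box. The cost is thus at least $(\lfloor s/L_k\rfloor-C_0)e_k$. We may take $e_{k+1}=(\lceil L_k^\gamma\rceil-C_0)e_k$, and then $e_k\ge c_1L_k/16$ for all $k$ if $L_0$ is large.

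For $0$-clear $v$ and $L_k\le s\le L_{k+1}$, the cost is at least $\max(1,\lfloor s/L_k\rfloor-C_0)e_k$. This proves the first assertion. For regular $v$, (G1) gives $|\nabla H|\ge c_2/4$ within distance $c_2/(8L_0^\beta)$ of $v$. This handles distances below $R_1$. □

### B.4 Records

Let $c_*=\min_{|u|=1}\max_j\ell_j\cdot u>0$, and define

$$f_j(u)=\ell_j\cdot u+\varepsilon_0\big(H(u)-H(0)\big),\qquad \varepsilon_0=\frac{c_*}{2(|g|+1)} .$$

A *$j$-record* is a point at which $f_j$ first reaches some positive level along the trajectory.

**Lemma 8** *If $L_0$ is large enough, then almost surely an unbounded trajectory has an unbounded set of regular records.*

*Proof* The constants $C$ in this proof do not depend on $L_0$. By Lemma 6 and Borel–Cantelli, for all large $m$ every point of $B(0,L_m)$ is $m$-clear. Also $|W-W(0)|\le L_m$ on that ball for large $m$.

Let $\mathcal T$ be the trajectory up to its first visit to $\partial B(0,L_m)$. Its cost is at most $(|g|+1)L_m$. For some $j$, its endpoint therefore satisfies $f_j\ge c_*L_m/2$. We bound the measure of the image under $f_j$ of the non-regular points of $\mathcal T$.

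Fix $k<m$. Take a maximal family of $(k+1)$-clear points of $\mathcal T$ at mutual distances greater than $2L_{k+1}$. The balls of radius $L_{k+1}$ around them are disjoint. If there are at least two, $\mathcal T$ joins the center of each to its boundary. By Lemma 7 the family has at most $CL_m/(c_1L_{k+1})$ elements.

A point that is $(k+1)$-clear but not $k$-clear lies within $L_k$ of a bad $k$-box whose parent is good. By (G2), such points of $\mathcal T$ fall into at most $CL_m/(c_1L_{k+1})$ sets of diameter at most $10L_k$. By (G1), $f_j$ varies by at most $CL_kL_{k+1}^\beta$ on each set. Summing over $k$, the points that are not $0$-clear have an image of measure at most

$$\frac{CL_m}{c_1}\sum_kL_k^{2\beta-\gamma}\le CL_mL_0^{22\beta-\gamma}.$$

The same packing argument covers the $0$-clear points of $\mathcal T$ by at most $CL_m/(c_1R_2)$ balls of radius $R_2$ with $0$-clear centers. Those points that are not regular belong to $Z(c_2/2)$. By (G1) and (G3), their image has measure at most

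$$\frac{CL_m}{c_1R_2}\,DR_1=CDL_mR_1^{-9}.$$

For large $L_0$, these two measures add up to less than $c_*L_m/8$. Some level in $[c_*L_m/4,c_*L_m/2]$ is then first reached at a regular point. These points tend to infinity with $m$. □

### B.5 Traps

Fix $L_0$, and with it $c_3$. Put $\lambda=\min(\varepsilon_0c_3/2,\ \min_j|\ell_j|/4)$ and

$$P_j=\{\xi:|\xi-\ell_j|\le\lambda/2\},\qquad \mathcal C_j=\{w:\ell_j\cdot w\ge\lambda|w|\}.$$

Then $\Gamma(P_j)>0$, the set $\mathcal C_j$ is a convex cone containing $P_j$, and

$$\xi\cdot w\ge\lambda|w|/2\qquad(\xi\in P_j,\ w\in\mathcal C_j).\tag{11}$$

**Lemma 9** *There are a deterministic lattice $\mathcal L\subset\mathbb R^6$ and deterministic constants $M,R$ with the following property. For each regular $j$-record $v$, there is $z\in\mathcal L\cap B(v,1)$ such that the gradient trajectory of*

$$\tilde H=H+M\Phi_j(\cdot-z)$$

*started at $0$ eventually stays in $B(z,R)$.*

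*Proof* Let $v=u(t)$. For $s\le t$, the record property and Lemma 7 give

$$\ell_j\cdot(v-u(s))\ge\varepsilon_0\big(H(u(s))-H(v)\big)\ge2\lambda|v-u(s)|.$$

So $v-u(s)\in\mathcal C_j$. The derivative of $f_j(u(s))$ at $s=t$ is nonnegative. The velocity $w=-\nabla H(v)$ therefore satisfies $\ell_j\cdot w\ge\varepsilon_0|w|^2\ge2\lambda|w|$.

By (G1) and $|w|\ge c_3$, there is a deterministic $\delta\in(0,1]$ such that, on $B(v,\delta)$,

$$-\nabla H\in\mathcal C_j,\qquad -\ell_j\cdot\nabla H\ge\lambda c_3 .$$

Let $\bar\xi=\max\{|\xi|:\xi\in\operatorname{supp}\Gamma\}$. Decrease $\delta$ so that $4\bar\xi\delta\le1$, and put $\delta'=\lambda\delta/(4\bar\xi)\le\delta$. Take $\mathcal L$ so fine that it meets every translate of each $\mathcal C_j\cap B(0,\delta')$. Choose $z\in\mathcal L$ with $z-v\in\mathcal C_j\cap B(0,\delta')$.

*The past is unchanged.* For $s\le t$ and $\xi\in P_j$, (11) gives $\xi\cdot(u(s)-z)\le0$. Hence $\nabla\Phi_j(u(s)-z)=0$. By uniqueness, the trajectory of $\tilde H$ also reaches $v$, for every $M\ge0$.

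*The trajectory enters the well.* For $u\in B(v,\delta)$ and $\xi\in\operatorname{supp}\Gamma$, we have $\xi\cdot(u-z)\le1/2$. Therefore

$$-\nabla\Phi_j(u-z)=\int_{P_j}-\varphi'(\xi\cdot(u-z))\,\xi\,d\Gamma\in\mathcal C_j .$$

The new velocity thus lies in $\mathcal C_j$, and its scalar product with $\ell_j$ is at least $\lambda c_3$. The new trajectory reaches $\partial B(v,\delta)$ at a point $v'$ with $v'-v\in\mathcal C_j$. By (11), $\lambda\delta/4\le\xi\cdot(v'-z)\le1/2$ for $\xi\in P_j\cap\operatorname{supp}\Gamma$. Hence

$$\Phi_j(v'-z)\le-c_4,\qquad c_4=|\varphi(\lambda\delta/4)|\min_i\Gamma(P_i)>0,$$

and $c_4$ does not depend on $M$.

*It cannot leave.* By (5), each $\Phi_j$ tends to zero at infinity. Choose $R>2$ such that all $|\Phi_j|\le c_4/2$ on the sphere of radius $R$. Since $v$ is $0$-clear, (G1) bounds the oscillation of $H$ on $B(z,R)$ by a deterministic constant. Choose $M$ so that $Mc_4/2$ exceeds this constant. Then $\tilde H(v')<\min_{\partial B(z,R)}\tilde H$. As $\tilde H$ decreases along its trajectory, the trajectory never reaches that sphere after visiting $v'$. □

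### B.6 End of the proof

Let $\mathcal A_z$ be the event that the trajectory of $H$ eventually stays in $B(z,R)$. Only a bounded number of the events $\mathcal A_z$, $z\in\mathcal L$, can hold together. Hence $\sum_z\mathbb P(\mathcal A_z)<\infty$.

Let $E_{j,z}$ be the event that $|\zeta_j(z)|\le2L_0^\beta$ and that the trajectory of $H+M\Phi_j(\cdot-z)$ eventually stays in $B(z,R)$. Tilt the probability measure by the density $\exp(-M\zeta_j(z)-\frac12M^2\operatorname{Var}\zeta_j(z))$. By (9) and the Cameron–Martin formula, $W+M\Phi_j(\cdot-z)$ then has the original law of $W$. On $E_{j,z}$ the density is bounded below independently of $z$, so

$$\mathbb P(E_{j,z})\le C\,\mathbb P(\mathcal A_z).$$

By Borel–Cantelli, only finitely many $E_{j,z}$ occur. By Lemmas 8 and 9 and (G1), an unbounded trajectory would make infinitely many occur. The trajectory is thus almost surely bounded.

For a fixed ball $B$, the expected volume of $Z(s)\cap B$ is $O(s^6)$. By Fatou's lemma, $\liminf_{s\to0}s^{-6}|Z(s)\cap B|$ is almost surely finite. A degenerate critical point $u_0$ inside $B$ would make this limit infinite. Indeed, for any $N'$ and small $s$, the set $Z(s)$ would contain all $u_0+sw$ with $|w|\le N'$ and $|\nabla^2H(u_0)w|\le1/2$. So all critical points are nondegenerate, and every bounded trajectory converges to one of them.

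The stable manifolds of the countably many critical points that are not minima have zero volume. Since $\nabla H$ is stationary, the probability that a given point lies on one of them does not depend on the point. By Fubini's theorem it is zero. □

## C Proof of Theorem 1

We use independent scans, as A.1 allows. By Lemmas 2 and 3 and Skorokhod's representation theorem, after passing to subsequences, we may condition on data with the following properties:

- the bounds of Lemma 2 hold;
- the sample moments of the $x_i$ of order at most two are within $h$ of those of $\mu$;
- $h^{-2}b_n(\theta_0+hu)\to\nabla H(u)$ uniformly on compact sets, and the conclusion of Theorem 2 holds for $H$.

It suffices to show that $u_k=(\theta_k-\theta_0)/h$ stays in any given neighborhood of the trajectory of (7) and ends near $u_\infty$, with conditional probability tending to one. Stop the iteration if $u_k$ leaves a fixed ball containing that neighborhood.

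We claim that each step has the form

$$u_{k+1}=u_k-\tau\big(\Lambda\nabla H(u_k)+o(1)\big)+\Delta_k,\tag{12}$$

except with conditional probability $Ce^{-cn^{2\varepsilon}}$. Here $\tau\to0$, the $o(1)$ is uniform, and the $\Delta_k$ are martingale differences that are conditionally sub-Gaussian with variance parameter at most $\tau n^{-2\varepsilon}$.

In case (c), take $\tau=\eta h$ and $\Delta_k=-(\eta/h)(\Xi-b_n)$. Then $|\Delta_k|\le C\eta n^\varepsilon$. The claim follows from $\eta/h=n^{1/3-a}\le n^{-100\varepsilon}$.

In cases (a) and (b), let $b_I$ be the average of $\Xi(\theta_k,x_i)$ over $I_k$. Hoeffding's inequality, which also holds without replacement, gives the following outside an event of the stated probability:

- $|b_I-b_n|\le n^{2\varepsilon}hm^{-1/2}$;
- the moments of order at most two of the subsample are within $n^\varepsilon m^{-1/2}$ of those of the sample.

The subsample then has a uniformly nondegenerate covariance. Comparing the minimizer in (2) with $T_{\theta_k}$ shows that its points move by at most $2n^\varepsilon h$ in root mean square. Hence $|\theta_{k+1}-\theta_k|\le Cn^\varepsilon h$. The first-order condition for (2) now reads

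$$b_I+\big(\mathcal I+O(n^\varepsilon h+n^\varepsilon m^{-1/2})\big)(\theta_{k+1}-\theta_k)=0.\tag{13}$$

Since $m\ge n^{1/3+100\varepsilon}$ in case (b), and $m=n$ in case (a),

$$(n^\varepsilon h+n^\varepsilon m^{-1/2})(h^2+n^{2\varepsilon}hm^{-1/2})=o(h^2).$$

Therefore $\theta_{k+1}-\theta_k=-\mathcal I^{-1}b_I+o(h^2)$. This is (12) with $\tau=h$ and $\Delta_k=-\mathcal I^{-1}(b_I-b_n)/h$, whose variance parameter is $O(n^{2\varepsilon}/m)$. In case (a), $\Delta_k=0$ and there is no exceptional event.

The point $u_\infty$ is exponentially stable. For small $s>0$ we may therefore choose a time $t_*$ with the following properties. The trajectory from $0$ and all trajectories from $B(u_\infty,s)$ lie in $B(u_\infty,s/2)$ at time $t_*$. The latter trajectories never leave $B(u_\infty,Cs)$.

Divide the iterations into blocks of $\lceil t_*/\tau\rceil$ steps. By the maximal inequality for sub-Gaussian martingales, the partial sums of the $\Delta_k$ in a block stay below any fixed positive constant, except with probability $Ce^{-cn^{2\varepsilon}}$. Gronwall's inequality then keeps the iterates within $s/2$ of the solution started at the beginning of the block.

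A union bound over at most $\exp(n^\varepsilon)$ steps shows that every block ends in $B(u_\infty,s)$, with probability tending to one. After the first block, all iterates then lie in $B(u_\infty,Cs)$. In case (a) this holds deterministically for all blocks.

In case (a) the algorithm also stops. By (13), a nonzero step requires $b_n\neq0$, so it strictly decreases the sum of squared distances, and there are only finitely many pairings. Letting $s\to0$ proves the convergence statements. Finally, $u_\infty\ne0$ because $\nabla H(0)\ne0$ almost surely. □

## D Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3* We use the perturbed test function method [12]. Let $\mathcal K$ be a compact neighborhood of the solution, and condition on the event of Lemma 2 with $\varepsilon=\min(a,1/3-a)/40$.

Let $V$ be $h^{-2}F-G$ multiplied by a smooth cutoff that is supported in $\mathcal K$ and equals one on a smaller neighborhood of the solution. Stop the iteration when it leaves that neighborhood. On $\mathbb R^6$,

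$$|V|\le Cn^\varepsilon h,\qquad |\nabla V(\theta)-\nabla V(\theta')|\le Cn^\varepsilon\big(h^2+|\theta-\theta'|/h\big)^{1/3}.$$

For a positive definite matrix $A$, let $\mathcal P^A_s$ denote convolution with the centered Gaussian law of covariance $sA$. Put $s_-=h^2n^{-12\varepsilon}$, $s_+=h^2n^{4\varepsilon}$ and

$$\chi(\theta,A)=-\frac1\eta\int_{s_-}^{s_+}\mathcal P_s^A\nabla V(\theta)\,ds .$$

Write $A:\nabla^2=\sum A_{ij}\partial_i\partial_j$. The heat equation and the two bounds on $V$ give

$$\tfrac\eta2A:\nabla_\theta^2\chi=\mathcal P^A_{s_-}\nabla V-\mathcal P^A_{s_+}\nabla V=\nabla V+O(n^{-\varepsilon}).$$

To bound the derivatives of $\chi$, put them all on the Gaussian kernel. A derivative of order $j\le3$ in $\theta$, and of order at most three in $A$, is at most

$$C\eta^{-1}n^\varepsilon h\,s_+s_-^{-(j+1)/2}\le C\eta^{-1}h^{2-j}n^{29\varepsilon}.$$

Hence $\chi(\theta)=\chi(\theta,A(\theta))$ satisfies, for $0\le j\le3$,

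$$|\nabla^j\chi|\le C\eta^{-1}h^{2-j}n^{29\varepsilon},\qquad \tfrac\eta2A(\theta):\nabla^2\chi=\nabla V+o(1).$$

In particular, $\chi$ and $\nabla\chi$ tend to zero uniformly.

A step of (3) has size $O(\eta n^\varepsilon h)$, conditional second moment $\eta^2A_n$, and conditional mean

$$-\eta b_n=-\eta h^2\big(\nabla G+\nabla V+o(1)\big).$$

By Taylor's formula,

$$\frac{\mathbb E[\chi(\theta_{k+1})-\chi(\theta_k)\mid\theta_k]}{\eta h^2}=\nabla V(\theta_k)+o(1)+O\Big(\frac h\eta n^{30\varepsilon}+hn^{30\varepsilon}+\eta n^{32\varepsilon}\Big).$$

The three errors come from the first-order term, from $A_n-h^2A$, and from the third-order remainder. They tend to zero by the choice of $\varepsilon$.

The increments of $\theta_k+\chi(\theta_k)$ thus have conditional mean $-\eta h^2(\nabla G(\theta_k)+o(1))$ and size $O(\eta n^\varepsilon h)$. Over $\tau_0/(\eta h^2)$ steps, their martingale part has variance $O(\eta n^{2\varepsilon})=o(1)$. Doob's and Gronwall's inequalities give the stated convergence for the stopped iteration. They also show that the probability of stopping tends to zero. □

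*Proof of Proposition 1* Change the target frame so that $T^*$ is the identity. Writing $S$ locally as a graph over its tangent plane gives

$$\sigma p(x+\sigma y)=(2\pi)^{-1/2}\rho(x)e^{-(\nu(x)\cdot y)^2/2}+O(\sigma),$$

uniformly in $x\in S$ and in $C^2$ on bounded sets of $y$. Therefore, in $C^2$ on bounded sets of $w$,

$$\sigma^{-2/3}G(\theta^*+\sigma w)=c_0(2\pi)^{1/3}\int\rho^{-2/3}\exp\big((\nu\cdot J(\theta^*,x)w)^2/3\big)\,d\mu+O(\sigma).$$

The main term has zero gradient at $0$, and by (1) its Hessian is everywhere positive definite. For small $\sigma$, the left side is thus uniformly strongly convex on $|w|\le2B$, with a minimum at $w=O(\sigma)$. The gradient flow decreases the distance to this minimum, and so converges to it from $|w|\le B$.

If $\mu$ is invariant under a half-turn $Q$, then so is $p$, and $G$ is invariant under $T\mapsto QTQ^{-1}$. The three half-turns and the identity have zero sum as linear maps on infinitesimal motions $(\omega,t)$. Hence $\nabla G(\theta^*)=0$, and $\theta_\sigma=\theta^*$. □

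## References

1. R. Abeyaratne, C. Chu, and R.D. James. Kinetics of materials with wiggly energies: theory and application to the evolution of twinning microstructures in a Cu-Al-Ni shape memory alloy. *Philosophical Magazine A*, 73:457–497, 1996.
2. D. Arthur and S. Vassilvitskii. Worst-case and smoothed analysis of the ICP algorithm, with an application to the k-means method. *SIAM Journal on Computing*, 39(2):766–782, 2009.
3. Z. Bai and T. Hsing. The broken sample problem. *Probability Theory and Related Fields*, 131:528–552, 2005.
4. P.J. Besl and N.D. McKay. A method for registration of 3-D shapes. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 14(2):239–256, 1992.
5. S. Bonnabel, M. Barczyk, and F. Goulette. On the covariance of ICP-based scan-matching techniques. arXiv:1410.7632.
6. R.M. Burton and M. Keane. Density and uniqueness in percolation. *Communications in Mathematical Physics*, 121:501–505, 1989.
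7. P. Cohort. Limit theorems for random normalized distortion. *Annals of Applied Probability*, 14(1):118–143, 2004.
8. F. Comets and O. Zeitouni. A law of large numbers for random walks in random mixing environments. *Annals of Probability*, 32:880–914, 2004.
9. P. Dondl, M. Jesenko, and M. Scheutzow. Infinite pinning. arXiv:2007.07605.
10. M. Hersch, A. Billard, and S. Bergmann. Iterative estimation of rigid body transformations: application to robust object tracking and Iterative Closest Point. *Journal of Mathematical Imaging and Vision*, 43:1–9, 2012.
11. S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.
12. H.J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.
13. F.A. Maken, F. Ramos, and L. Ott. Speeding up Iterative Closest Point using stochastic gradient descent. arXiv:1907.09133.
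14. G. Menon. Gradient systems with wiggly energies and related averaging problems. *Archive for Rational Mechanics and Analysis*, 162:193–246, 2002.
15. S. Muirhead. A sprinkled decoupling inequality for Gaussian processes and applications. arXiv:2302.06309.
16. H. Pottmann, Q.-X. Huang, Y.-L. Yang, and S.-M. Hu. Geometry and convergence analysis of algorithms for registration of 3D shapes. *International Journal of Computer Vision*, 67(3):277–296, 2006.
17. H.P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8:273–303, 1970.
18. J. Yang, H. Li, D. Campbell, and Y. Jia. Go-ICP: a globally optimal solution to 3D ICP point-set registration. arXiv:1605.03344.
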